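# EUF$^G$: Deciding Equality with Uninterpreted Unary Functions under Branching, Nested Loops and Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic EUF$^n$ of Du, Chen, Hong and Dong adds terms $f^n(x)$ to the theory of equality with uninterpreted functions (EUF). It summarizes straight-line loops over unary functions, but not loops that branch or nest. We introduce EUF$^G$, in which a quantifier-free formula applies words of unary functions that are generated jointly by an arbitrary context-free grammar.

We prove that every satisfiable EUF$^G$ formula is satisfied by a derivation from one of finitely many computable families, each described by an EUF$^n$ formula. Satisfiability is therefore decidable, and we show that it is TOWER-complete.

We apply this to recursive uninterpreted programs that are *monadic*, meaning that each function application has at most one non-constant argument. Reachability by an execution that passes at most $k$ guards is TOWER-complete when $k$ is part of the input. No restriction on control flow or execution length is needed, nor any coherence assumption. Both kinds of guard must be bounded: one equality guard with unboundedly many disequality guards gives undecidability, and so does the reverse.

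## 1 Introduction

The theory EUF assumes nothing about a function except that equal arguments give equal results. Congruence closure decides its quantifier-free fragment [2], which makes it a standard target when a verifier abstracts away the operations of a program. An EUF formula, however, describes only executions of bounded length.

Du et al. [1] addressed this with EUF$^n$, which has terms $(f_1\circ\dots\circ f_r)^n(x)$ for natural number variables $n$. They proved it decidable and used it to encode uninterpreted programs. Their encoding excludes nested loops, branches inside loops, and multi-arity functions in loop bodies. This paper removes the first two exclusions and adds recursion.

There are two obstacles. First, a loop with branches can build the two sides of an instance of Post's correspondence problem. Over the Herbrand interpretation, one final equality test is then undecidable. Over all interpretations this reduction fails, because the equality can simply be assumed. But the assumed equalities now vary with the execution, and so does the congruence they generate.

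Second, counting function applications is not enough. Two executions with the same counts can differ in feasibility. In fact, equalities assumed only at the end of a program can force it to count exactly up to a tower of exponentials.

Our proof rests on the observation that a fixed number of equations has a model with few branching points, joined by paths. If a loop can produce incomparable words, it can be steered off a long path onto fresh elements. Its value can then be reconnected anywhere in the model, and the remaining iterations can be reordered freely.

Our contributions are as follows.

1. We define EUF$^G$ and prove a flattening theorem that reduces it to EUF$^n$ (Theorem 1).
2. We show that EUF$^G$ satisfiability is TOWER-complete (Theorem 2).
3. We obtain the following results for reachability in monadic programs (Theorems 3–5).

| Equality guards per execution | Disequality guards per execution | Reachability |
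|---|---|---|
| bounded | bounded | TOWER-complete; EXPSPACE-hard without recursion |
| one | unbounded | undecidable |
| unbounded | one | undecidable |

Section 2 introduces the logic and Section 3 gives the decision algorithm. Section 4 treats program verification and lower bounds. Section 5 discusses related work, and Section 6 concludes.

## 2 Logic of EUF$^G$

### 2.1 Syntax of EUF$^G$

An *$m$-track grammar* is a context-free grammar whose terminals are pairs $(i,f)$, where $i\in\{1,\dots,m\}$ is a *track* and $f$ is a unary function symbol. An EUF$^G$ formula is a pair $(G,\varphi)$ of such a grammar and a formula with the following syntax:

$$
\begin{aligned}
\mathit{formula} &::= \mathit{term}=\mathit{term}\mid \neg \mathit{formula}\mid \mathit{formula}\wedge \mathit{formula}\\
\mathit{term} &::= \mathit{var}\mid f(\mathit{term})\mid g(\mathit{term},\dots,\mathit{term})\mid W_i(\mathit{term})
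\end{aligned}
$$

The symbols $W_1,\dots,W_m$ are *word variables*.

### 2.2 Semantics of EUF$^G$

For a derivation tree $D$, let $w_i(D)$ be the word of symbols on track $i$ in its yield. The EUF formula $\varphi[D]$ replaces each $W_i(t)$ by $f_r(\cdots f_1(t)\cdots)$, where $w_i(D)=f_1\cdots f_r$.

**Definition 1 (Satisfiability).** The formula $(G,\varphi)$ is satisfiable if $\varphi[D]$ is satisfiable in EUF for some derivation tree $D$ from the start symbol of $G$.

EUF$^n$ is a special case. Its tuple of exponents ranges over a semilinear set, so a regular grammar generates the corresponding tuples of words.

### 2.3 An Example of the Decision Procedure

Let $W_1$ range over the words $f^\ell$ and $W_2$ over $(f^*h)^*$. Consider

$$h(W_1(a))=a\;\wedge\; f(W_1(a))=z\;\wedge\; f(z)=h(z)=z\;\wedge\; W_2(a)=a\;\wedge\; a\ne z.$$

The equations before $W_2(a)=a$ describe a cycle $f^\ell h$ through $a$, with an exit to a sink $z$. Look at the first block $f^jh$ of $W_2$ with $j\neq\ell$.

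- If $j>\ell$, the walk of $W_2$ enters the sink, and the instance is unsatisfiable.
- If $j<\ell$, the walk applies $h$ where nothing constrains it. It continues through fresh elements, and its last edge can be directed to $a$. The instance is satisfiable.

Thus $f^{\ell-1}hf^{\ell+1}h$ gives a satisfiable instance and $f^{\ell+1}hf^{\ell-1}h$ does not.

The witness $W_2=(f^\ell h)^N$ has nested exponents. For $\ell\ge1$ and $N\geq2$, it can be replaced by $h^{N-1}f^{\ell N}h$, which leaves the cycle at once and has the same letter counts. Counts must be preserved because other tracks may constrain them. For instance, $f^{n+1}(a)=f^n(a)\wedge f^{n'+1}(a)\ne f^{n'}(a)$ is satisfiable exactly when $n'<n$.

The general difficulty is to make such a replacement for all tracks at once.

## 3 The EUF$^G$ Decision Algorithm

### 3.1 Constraint Graphs

A *graph* is a directed multigraph with edges labelled by unary symbols, together with a map from a finite set of *names* to its vertices. Homomorphisms preserve labels and names. A graph is *deterministic* if no two edges have the same source and label.

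**Definition 2 (Consistency and Defect).** A graph $\Delta$ is *consistent* if it has a homomorphism into a deterministic graph in which distinct names lie on distinct vertices. Its *defect* is

$$\|\Delta\|=\sum_v\big(|\mathrm{indeg}(v)-1|+|\mathrm{outdeg}(v)-1|\big).$$

*Attaching* a path adds fresh inner vertices. Its ends may be old or fresh, and an empty path identifies its ends.

**Lemma 1 (Folding).** Identifying two vertices, or attaching a path, raises the defect by at most 2. Every finite consistent graph $\Delta$ maps to a finite, consistent, deterministic graph $\Gamma$ with $\|\Gamma\|\le\|\Delta\|$.

*Proof.* For an identification, use $|p+q-1|\le|p-1|+|q-1|+1$ on both degrees. A nonempty path contributes at most 1 at each end.

Now fold $\Delta$ as in Stallings [10]: while two edges have the same source and label, identify their targets and delete one of them. The identification adds at most 2 to the defect. The deletion lowers an out-degree and an in-degree that are both at least 2, so it subtracts 2. Every homomorphism into a deterministic graph factors through this step, so consistency is preserved. ∎

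Let $\Gamma$ be finite, and let $S$ be a vertex set outside which every vertex has in-degree and out-degree 1. Each edge leaving $S$ starts a unique path that ends on its first return to $S$. We call this path a *corridor*. Distinct corridors have disjoint interiors. The set $S$ is *$N$-isolated* if every corridor has more than $N$ inner vertices.

**Lemma 2 (Isolation).** Let $\|\Gamma\|\le K$, let $U$ be a set of at most $l$ vertices, and let $F$ be monotone. There is an $F(|S|)$-isolated set $S\supseteq U$ such that:

1. $|S|$ is at most the result of applying $t\mapsto t+F(t)$ to $K+l$ a total of $2K+l$ times;
2. the subgraph induced on $S$ has defect at most $5K+2l$.

*Proof.* Start with $U$ and the at most $K$ vertices that contribute to the defect. Their out-degrees sum to at most $2K+l$, which bounds the number of corridors. While some corridor has at most $F(|S|)$ inner vertices, add these to $S$. This removes one corridor and creates none, which gives (1).

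The induced subgraph arises from $\Gamma$ by deleting the remaining corridors and any cycles disjoint from $S$. Each corridor changes the defect by at most 2, and the cycles do not change it. This gives (2). ∎

### 3.2 Overview of the Algorithm

We assume that productions have the forms $X\to YZ$, $X\to(i,f)$ and $X\to\varepsilon$. We write $|G|$ for their number, and $\#D$ for the multiset of productions used in $D$.

A *context* of type $(X,Y)$ is a derivation tree with root $X$ and one unexpanded leaf $Y$, its *hole*. It is a *pump* if $X=Y$. The product $EF$ plugs $F$ into the hole of $E$. The *spine* is the path from the root to the hole, and the subtrees hanging off it are *side subtrees*. A *step* is a context whose spine has one edge.

**Definition 3 (Flatness).** *Flat expressions* are the well-typed expressions

$$e::=\Box\mid p(e,\dots,e)\mid C^{\,n}e,$$

where $\Box$ is a hole, $p$ is a production, $C$ is an explicitly written nonempty pump, and $n\in\mathbb N$. The *size* counts the productions written and ignores the exponents. A tree or context is *$s$-flat* if it is the value of an expression of size at most $s$.

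Every hole-free subtree of an $s$-flat tree or context is $2s$-flat. Indeed, it is the value of a subexpression, or a subtree of some pump $C$, or has the form $C'C^{n'}e$ with $C'$ a lower part of $C$.

If the exponents of an expression are read as variables, each track word has the form $u_0v_1^{n_1}u_1\cdots v_r^{n_r}u_r$. Substituting these words in $\varphi$ gives an EUF$^n$ formula.

> **Algorithm 1: Solve$(G,\varphi)$**
> 1. Convert the input into finitely many graph instances (Section 3.3).
> 2. For each instance, compute the bound $\tau$ of Theorem 1.
> 3. For each flat expression of size at most $\tau$ that denotes a complete derivation, with variables as exponents, solve the resulting EUF$^n$ instance.
> 4. Return SAT exactly if one of these instances is satisfiable.

### 3.3 Initialization

An *environment* is a finite graph $\Delta$ with vertices $a_i,b_i$ for each track $i$. The graph $\Delta[D]$ attaches a path labelled $w_i(D)$ from $a_i$ to $b_i$ for each $i$. We call $D$ *feasible in* $\Delta$ if $\Delta[D]$ is consistent.

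Given $(G,\varphi)$, copy or erase tracks so that each word variable occurs once. Enumerate the equivalence relations on the subterms of $\varphi$ that make $\varphi$ true and respect congruence for its ordinary function symbols. Each relation gives an environment with:

- one named vertex $[t]$ for each class;
- an $f$-edge from $[t]$ to $[f(t)]$ for each subterm $f(t)$;
- the vertices $a_i=[t]$ and $b_i=[W_i(t)]$ for the subterm $W_i(t)$.

Then $\varphi[D]$ is satisfiable exactly when $D$ is feasible in one of these environments. A model supplies the relation and a deterministic graph. Conversely, a deterministic graph extends to a structure, with the multi-arity symbols defined on named vertices as the relation prescribes.

**Sided grammars.** A context emits letters on both sides of its hole, and we keep the sides apart. In a *sided grammar*, each track is *left* or *right*, and each nonterminal is *left*, *right* or *spine*. Spine productions have the form $X\to LY$ or $X\to YR$, with $Y$ spine, $L$ left and $R$ right. Left nonterminals produce only left nonterminals and letters on left tracks, and symmetrically on the right. A *spine context* has spine nonterminals at its root and hole.

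Taking three copies of the nonterminals turns $G$ into a sided grammar $G^\circ$ with $2m$ tracks. Its spine contexts are the contexts of $G$.

The surroundings of a context can be moved into the environment by Lemma 1.

- If $D_1D_2D_3$ is a product of spine contexts with $l$ tracks, attach the words of $D_1$ and $D_3$ to $\Delta$. This gives $\Delta'$ with $\|\Delta'\|\le\|\Delta\|+4l$ and $\Delta'[E]=\Delta[D_1ED_3]$ for all $E$ of the type of $D_2$.
- If $D_1D_2T$ is a tree of $G$, attach three paths per track. This gives an environment of defect at most $\|\Delta\|+6m$ for $D_2$, viewed in $G^\circ$.

We use three classical facts about a grammar $H$. They apply to spine contexts by treating the hole as a terminal.

**(F1)** Every derivation $D$ has an $s$-flat counterpart $D'$ with the same root and $\#D'=\#D$, where $s$ is elementary in $|H|$. This is the decomposition into a bounded tree and bounded pumps in the proof of Parikh's theorem [11].

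**(F2)** Let $D,E$ be spine pumps of the same type, and suppose every production of $E$ occurs strictly more often in $D$. Then $\#D-\#E$ is the multiset of a spine pump of that type. By [12], a multiset comes from a derivation exactly when it satisfies the flow equations and its productions connect all its nonterminals to the root. The difference satisfies the equations and has the same support as $\#D$.

**(F3)** Let $\mathcal A$ be a nondeterministic finite automaton, and $\psi$ a quantifier-free Presburger condition on how often its transitions are used. If some derivation has a yield with an accepting run satisfying $\psi$, then so does one of size elementary in $|H|+|\mathcal A|+|\psi|$. This follows from the existential Presburger description of the product grammar [13] and the small-solution property of linear systems.

### 3.4 Escaping from Corridors

Two words are *comparable* if one is a prefix of the other. Incomparable words remain incomparable when extended. A pump is *$N$-rich* if every production that occurs in it occurs more than $N$ times.

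**Lemma 3 (Escape).** There is a monotone elementary function $B$ with the following property. Let $H$ be a sided grammar with $l$ tracks, and $\Gamma$ a finite deterministic graph. Let $S$ be $N$-isolated, where $N=B(|H|+l+|S|)$. Let $D$ be an $N$-rich spine pump such that each $w_i(D)$ labels a walk from $a_i\in S$ to $b_i$ that leaves $S$.

Then there are an $N$-flat spine pump $D'$ of the same type and a deterministic graph $\Gamma'\supseteq\Gamma$ in which each $w_i(D')$ labels a walk from $a_i$ to $b_i$.

*Proof.* Call a quantity *small* if it is bounded by an elementary function of $|H|+l+|S|$ that does not depend on $B$. We choose $B$ in Step 4. Let $\mathcal M$ be the monoid of spine pumps of the type of $D$ that use only productions of $D$. On left tracks $w_i(EF)=w_i(E)w_i(F)$, and on right tracks the order is reversed.

*Step 1: rigid and flexible tracks.* Track $i$ is *rigid* if the words $w_i(E)$, for $E\in\mathcal M$, are pairwise comparable. Otherwise it is *flexible*.

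A flexible track has small pumps $P_i,Q_i\in\mathcal M$ whose words on that track are incomparable. To see this, apply (F3) to a grammar for pairs of pumps, guessing two different letters and requiring equal positions. Let $\beta\ge1$ be a small bound on the lengths of all these words. Then:

$(*)$ If $|t|\ge|u|+\beta$, then $u\,w_i(P_i)$ or $u\,w_i(Q_i)$ is incomparable with $t$.

Otherwise both would be prefixes of $t$, and hence comparable with each other.

*Step 2: reaching the corridors.* The *exit* of track $i$ is the first edge by which the walk of $w_i(D)$ leaves $S$. Let $\bar p_i$ be the number of letters before the exit. There is a small $E_0\in\mathcal M$ with two properties:

- The word $w_i(E_0)$, read from $a_i$, stays in $S$ for some number $p_i$ of letters and then takes the exit of track $i$. Its later letters are unconstrained.
- For all $i,j$, the numbers $p_i-p_j$ and $\bar p_i-\bar p_j$ are equal, or both exceed $\beta$ in absolute value.

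Indeed, $D$ has these properties, and they have the form required by (F3), with a small automaton and a small formula.

*Step 3: followers.* Order the flexible tracks by decreasing $p_i$, breaking ties arbitrarily. Let $i$ precede $j$, with the same side and the same exit, and put $\delta=p_i-p_j\ge0$. We say that $j$ *follows* $i$ if every $E\in\mathcal M$ satisfies

$$|w_i(E)|=|w_j(E)|\quad\text{and}\quad w_i(E)[t+\delta]=w_j(E)[t]\ \text{ for }1\le t\le|w_i(E)|-\delta. \tag{1}$$

In that case $\delta<\beta$, and there is a word $v$ of length $\delta$ such that

$$v\,w_j(E)=w_i(E)\,v\qquad\text{for all }E\in\mathcal M. \tag{2}$$

To prove this, call $F\in\mathcal M$ *long* if $|w_i(F)|\ge\delta$. High powers of $P_i$ and $Q_i$ are long. Fix a long $F_0$. For any long $F$, apply (1) to the product whose word is $w_i(F_0)w_i(F)$. It shows that $w_i(F)$ begins with the last $\delta$ letters of $w_j(F_0)$. Call this word $v$.

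The words of high powers of $P_i$ and $Q_i$ both begin with $v$, and they differ within their first $\beta$ letters. Hence $\delta<\beta$. For arbitrary $E$ and long $F$, the word $w_i(E)w_i(F)$ begins with $w_i(E)v$. It is itself the word of a long pump, so by (1) it also begins with $v\,w_j(E)$. This proves (2).

Since $\delta<\beta$, Step 2 gives $\bar p_i-\bar p_j=\delta$. Put $E=D$ in (2) and delete the first $\bar p_i$ letters from both sides. From the common exit onward, track $j$ therefore reads the word of track $i$ followed by $v$. As $\Gamma$ is deterministic,

$$v\text{ labels a walk from }b_i\text{ to }b_j\text{ in }\Gamma. \tag{3}$$

A flexible track that follows no earlier track is a *leader*.

*Step 4: separating the leaders.* We build pumps $E_L$ and $E_R$, both initially $E_0$. *Appending* $F$ on the left side replaces $E_L$ by $E_LF$. Appending it on the right side replaces $E_R$ by $FE_R$.

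Let $u_i$ be the word of track $i$ in the pump of its own side, without its first $p_i$ letters. Appending $F$ extends $u_i$ by $w_i(F)$ for every track on that side, and leaves the other side unchanged.

For each pair of leaders $i,j$ with the same exit, we make $u_i$ and $u_j$ incomparable.

- Suppose they lie on different sides, or some $E\in\mathcal M$ has $|w_i(E)|\ne|w_j(E)|$. Then appending some small pump lengthens one word, say $u_i$, strictly more than the other. Use $P_i$ in the first case and (F3) in the second. Append this pump until $|u_i|\ge|u_j|+\beta$. Then append $P_j$ or $Q_j$ on the side of $j$, as given by $(*)$.
- Otherwise they lie on the same side and always receive words of equal length. If $i$ precedes $j$, then $|u_j|-|u_i|$ has the constant small value $\delta=p_i-p_j$. Since $j$ does not follow $i$, some pump violates the second condition of (1). By (F3), a small one does. Appending it creates a mismatch.

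Finally, for each leader $i$, use $(*)$ to make $u_i$ incomparable with the label of the corridor that begins with its exit.

There are $O(l^2)$ operations, and each multiplies $|E_L|+|E_R|$ by at most a small factor. So the total size has a small bound. Choose $B$ to exceed the sum of this bound, $\beta$, and the bound in (F1). The corridors are then long enough for the last uses of $(*)$.

*Step 5: assembling the pump.* By richness, (F2) and (F1), there is a flat spine pump $D''$ with $\#D''=\#D-\#E_L-\#E_R$. Put

$$D'=E_L\,D''\,E_R.$$

This pump is $N$-flat, lies in $\mathcal M$, and satisfies $\#D'=\#D$. Each $w_i(D')$ reaches its exit after $p_i$ letters and continues with an extension of $u_i$.

A leader follows its corridor to an inner vertex, where its next letter has no outgoing edge. Call the rest of its word its *remainder*. Leaders that depart at the same vertex have the same exit, so their remainders are pairwise incomparable by Step 4.

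At each departure vertex, attach the prefix tree of these remainders, using fresh vertices. Each remainder ends in its own leaf. Redirect the edge into the leaf of track $i$ to $b_i$. The resulting graph $\Gamma'$ is deterministic and contains $\Gamma$. Every track now ends correctly:

- A leader does so by construction.
- For a rigid track, $w_i(D')$ and $w_i(D)$ are comparable and equally long, so they are equal.
- Suppose $j$ follows $i$. By (2) with $E=D'$, from the exit onward track $j$ reads the word of track $i$ and then $v$. By induction along the order, track $i$ ends at $b_i$. So track $j$ ends at $b_j$ by (3). ∎

### 3.5 Flattening Derivations

An *$s$-digest* of a context is obtained by cutting it into at most $s$ consecutive factors and replacing each factor by an $s$-flat context of the same type. A factor that is a single step may instead be kept.

**Lemma 4 (Contexts).** There is a computable bound $s=s(l,n,K)$ with the following property. Let $H$ be a sided grammar with $l$ tracks and $|H|\le n$. Every spine context feasible in an environment $\Delta$ with $\|\Delta\|\le K$ has an $s$-digest feasible in $\Delta$. The bound is at most a tower of exponentials of height $2^{O(l+1)}(K+1)$ applied to $n+l+K$.

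*Proof.* We use induction on $l$. Put $K'=K+6l$. Let $R$ be the bound of Lemma 2 for $K'$, $l$ and $F(t)=B(n+l+t)$, and let $N=B(n+l+R)$.

First cut the context into steps and $N$-rich pumps. Repeatedly cutting at the last occurrence of the current spine nonterminal gives $O(n)$ pumps and steps. A pump that is not rich contains a production that occurs at most $N$ times. Isolate the steps containing that production, and recursively cut the at most $N+1$ remaining contexts, which no longer use it. The recursion has depth at most $n$, so the number $c$ of factors is elementary in $n$ and $N$.

Now replace the rich pumps one at a time, preserving feasibility. Let $D$ be the current pump. Move its current surroundings into an environment $\Delta'$ of defect at most $K+4l$. This bound does not depend on how many replacements have already been made.

By Lemma 1, map $\Delta'[D]$ to a consistent deterministic graph $\Gamma$ with $\|\Gamma\|\le K'$. Lemma 2 gives an $F(|S|)$-isolated set $S$ that contains the start vertices of all tracks and has $|S|\le R$.

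*Case 1: every track leaves $S$.* This includes the base case $l=0$. Lemma 3 gives an $N$-flat pump $D'$ such that $\Delta'[D']$ maps into $\Gamma'$. Names remain distinct because $\Gamma\subseteq\Gamma'$. So $D'$ is feasible in $\Delta'$.

*Case 2: some track $i$ stays in $S$.* Let $H_S$ be the product of $H$ with the subgraph on $S$, run as an automaton on track $i$. Nonterminals on the side of $i$ record an entry and an exit vertex. Spine nonterminals record the entry vertex if $i$ is left, and the exit vertex if $i$ is right. Erase the letters of track $i$, remembering the production of $H$ behind each new production.

The grammar $H_S$ is sided, has $l-1$ tracks, and has size at most $nR^3$. The pump $D$ lifts to a spine context $\hat D$ whose type records both endpoints of the walk of track $i$.

Let $\Delta''$ be the disjoint union of $\Delta'$ and an unnamed copy of the subgraph on $S$, with $a_i$ and $b_i$ identified with their images in the copy. Then

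$$\|\Delta''\|\le(K+4l)+(5K'+2l)+4=6K+36l+4.$$

The context $\hat D$ is feasible in $\Delta''$, because $\Delta''[\hat D]$ maps to $\Gamma$.

Conversely, let $\hat E$ have the type of $\hat D$ and be feasible in $\Delta''$. For its projection $E$ to $H$, the word $w_i(E)$ labels a walk from $a_i$ to $b_i$ inside the copy of $S$. So $\Delta'[E]$ maps into $\Delta''[\hat E]$, and $E$ is feasible in $\Delta'$. Apply the induction hypothesis to $\hat D$ and project. Projection preserves steps and flatness, so we obtain a feasible digest of $D$.

Thus we may take

$$s(l,n,K)=c\cdot\big(N+s(l-1,\;nR^3,\;6K+36l+4)\big),$$

omitting the last summand when $l=0$. Throughout this recursion, the defect bound is at most $2^{O(l+1)}(K+1)$. Each level applies a fixed elementary function a number of times linear in that bound and $l$. The stated estimate follows. ∎

**Theorem 1 (Flattening).** Let $G$ have $m$ tracks, and let $\Delta$ be an environment. If some derivation tree is feasible in $\Delta$, then a $\tau$-flat tree with the same root is feasible in $\Delta$. The number $\tau$ is computable. It is at most a tower of exponentials of height $2^{O(m+1)}(\|\Delta\|+1)$ applied to $|G|+m+\|\Delta\|$.

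*Proof.* Put $s=s(2m,|G^\circ|,\|\Delta\|+6m)$. By Lemma 4, any context inside a feasible tree can be replaced by an $s$-digest while preserving feasibility.

Call a node *wild* if some subtree rooted at or below it is not $2s$-flat. A wild node is *minimal* if it has no wild child. Choose a feasible tree with the fewest minimal wild nodes. If it has none, it is $2s$-flat. Otherwise its wild nodes form a tree containing the root, with the minimal wild nodes as leaves.

We claim that the path from the root to a minimal wild node has at most $s$ side subtrees with wild roots. Suppose it has more, and replace the context along this path by a digest. At most $s$ original steps survive, so a side subtree containing a minimal wild node disappears. Side subtrees of the flat factors contain no wild nodes. New spine nodes lie above the old minimal wild node, so they are not minimal. The number of minimal wild nodes has decreased, a contradiction.

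The tree of wild nodes is binary, so it has at most $2^s$ leaves. The derivation therefore consists of:

- at most $2^s$ subtrees at minimal wild nodes, each $(4s+1)$-flat;
- fewer than $2^s$ branching nodes;
- fewer than $2^{s+1}$ connecting contexts, whose side subtrees are $2s$-flat.

Replace the connecting contexts by digests, one at a time. Each digest is $s(2s+1)$-flat. The resulting tree is feasible and $2^{O(s)}$-flat. ∎

### 3.6 Correctness and Complexity

The last ingredient is the decidability of EUF$^n$, due to Du et al. [1].

**Lemma 5 (Flat Instances).** Given an environment and a flat expression with variable exponents, one can decide in elementary time whether some choice of exponents is feasible.

*Proof.* Appendix A gives a short proof of this form of their result. ∎

TOWER is the class of problems decidable in time bounded by a tower of exponentials of elementary height. Hardness is with respect to elementary reductions [16].

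**Theorem 2 (Decidability and Complexity).** Algorithm 1 decides EUF$^G$ satisfiability. The problem is TOWER-complete.

*Proof.* Every value of an enumerated expression is a derivation, so a SAT answer is correct. By Section 3.3 and Theorem 1, every satisfiable input has a witness among these values. By Lemma 5, the running time is elementary in $\tau$ and the input size. Hence the problem lies in TOWER. Hardness is proved in Theorem 4. ∎

## 4 Applications of EUF$^G$

### 4.1 Verification of Uninterpreted Programs

A *program* is a finite set of procedures. Each is a control-flow graph whose edges carry the statements

$$\mathtt{skip},\quad x:=y,\quad x:=g(y_1,\dots,y_r),\quad \mathtt{assume}(x=y),\quad \mathtt{assume}(x\ne y),\quad \mathtt{call}\ p.$$

The `assume` statements are *guards*. Variables are global or local. A callee starts with copies of the caller's locals, and the caller's locals are restored on return. We write $+$ for nondeterministic choice and $^*$ for iteration.

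A *constant* is a global variable that is never assigned. A program is *monadic* if in each application at most one argument position holds a non-constant.

An *execution* runs from the entry to the exit of the main procedure. It is *feasible* if some interpretation and initial values satisfy all its guards. The *guard-bounded reachability problem* asks, given a program and $k$, whether some feasible execution passes guards at most $k$ times.

**Theorem 3 (Decidability of Guard-Bounded Reachability).** Guard-bounded reachability for monadic recursive programs is in TOWER.

*Proof.* We first remove multi-arity symbols. Guess which constants are equal, record this in $\varphi$, and choose a representative of each class. Introduce a unary symbol for each pattern $g(c_1,\dots,\Box,\dots,c_r)$ over representatives. For each full tuple $\vec c$, add equations to $\varphi$ saying that the $r$ unary ways of writing $g(\vec c)$ agree.

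Every original interpretation satisfies these equations. Conversely, a model of them defines $g$ on all tuples with at most one entry that is not the value of a constant. Two definitions overlap only when every entry is such a value, and there the equations make them agree.

Next guess the number $k'\le k$ of guards passed and the sign of each. Each of the $2k'$ tested values descends from one initial variable through a unique chain of copies and unary applications. Guess these variables, and give each chain a track.

A nonterminal describes executions from a program point to the exit of its procedure. It records the number of guards passed, and the location of each track, at both ends. A location is a variable or $\bot$. The symbol $\bot$ means that the value has already been tested or is held in a suspended frame. Productions follow the control flow.

- At $x:=f(y)$, a track located at $x$ afterwards is at $y$ beforehand and emits $f$. Other tracks keep their locations. A copy is treated alike and emits nothing.
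- At the $j$-th guard, which must have the guessed sign, tracks $2j-1$ and $2j$ move from the tested variables to $\bot$.
- At a call, a track located in a local afterwards is in that local beforehand, and is $\bot$ throughout the callee. Other tracks pass through the callee.

The derivations give exactly the tuples of chains that match the guesses. For each $j$, add to $\varphi$ the equality or disequality between $W_{2j-1}$ and $W_{2j}$, applied to their initial variables. This yields elementarily many EUF$^G$ formulas of elementary size, and Theorem 2 applies. ∎

**Corollary 1.** Validity of Hoare triples $\{\varphi\}\,P\,\{\psi\}$ over all interpretations is decidable when $P$ is a guard-free monadic recursive program and $\varphi,\psi$ are arbitrary quantifier-free EUF formulas.

*Proof.* Test $\varphi$ before $P$ and $\neg\psi$ after it, using loop-free code. To keep this code monadic, equate each argument with a fresh constant before applying a multi-arity symbol. Each execution passes boundedly many guards. ∎

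### 4.2 Lower Bounds

**Theorem 4 (Hardness).** Guard-bounded reachability is TOWER-hard for recursive programs, and EXPSPACE-hard for programs without calls. Both bounds hold with only unary symbols and with all guards in one final conjunction. EUF$^G$ satisfiability is TOWER-hard.

*Proof.* We reduce from halting of a deterministic counter machine of size $n$ whose counters stay bounded. This problem is TOWER-hard for the bound $\mathrm{tower}(n)$ [16], and EXPSPACE-hard for the bound $2^{2^n}$ [17]. We build counters level by level, as Lipton [17] and Lazić [18] do for vector addition systems.

Level $j$ has a capacity $\ell_j$ and a macro $\mathrm{Rep}_j(\alpha)$ that is to run $\alpha$ exactly $\ell_j-1$ times. We start with $\ell_0=2$ and $\mathrm{Rep}_0(\alpha)=\alpha$.

*Gauges.* A level-$j$ *gauge* is a variable initialized to a constant $a_j$. The statement tick $x$ is $x:=f(x)$, and reset $x$ is $x:=h(x)$. The *load* of $x$ is the number of ticks since its last reset or its initialization. A reset is *exact* if the load is $\ell_j$.

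Before using level $j$, the program computes $e_j=f^{\ell_j}(a_j)$ with $\mathrm{Rep}_j$. The final guard is

$$f(z)=h(z)=z\;\wedge\;\bigwedge_j\big(h(e_j)=a_j\wedge f(e_j)=z\big)\;\wedge\bigwedge_{\text{gauges }x}x\ne z. \tag{4}$$

Suppose $e_j$ is correct, all earlier resets of $x$ were exact, and its load exceeds $\ell_j$. As in Section 2.3, the equations force $x=z$ from then on, so (4) fails.

*Counters.* A level-$j$ counter with value $v\in[0,\ell_j]$ consists of gauges $x,\bar x,y,\bar y$ with loads $v,\ell_j-v,0,0$. It is initialized by ticking $\bar x$ exactly $\ell_j$ times. Put

$$\alpha_1=(\text{tick }\bar x;\text{ tick }y),\qquad \alpha_0=(\text{tick }x;\text{ tick }\bar y).$$

A *move* is the statement

$$\alpha';\ \mathrm{Rep}_j(\alpha);\ \text{reset }x;\ \text{reset }\bar x,\qquad\text{where }\alpha'=\alpha=\alpha_0+\alpha_1.$$

If $\mathrm{Rep}_j$ behaves correctly, the two loads at the resets sum to $2\ell_j$. So either one exceeds $\ell_j$, or both resets are exact. In the latter case $\alpha_1$ was chosen $v$ times, and $(y,\bar y)$ now has loads $(v,\ell_j-v)$.

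A counter operation is a modified move followed by a plain move back to $(x,\bar x)$.

| Operation | Modification |
|---|---|
| test $v=0$ | $\alpha'=\alpha=\alpha_0$ |
| test $v=\ell_j$ | $\alpha'=\alpha=\alpha_1$ |
| increment | $\alpha'=(\text{tick }x;\text{ tick }y)$ |
| decrement | $\alpha'=(\text{tick }\bar x;\text{ tick }\bar y)$ |

The loads at the resets still sum to $2\ell_j$. Exact resets are possible precisely when the operation is legal, and they then produce the correct value.

*The next level.* With recursion, take a level-$j$ counter $c$ of value 0. Let $\mathrm{Rep}_{j+1}(\alpha)$ call the procedure

$$T:\quad(c=\ell_j?;\ \alpha)\ +\ (c{+}{+};\ \mathtt{call}\ T;\ \mathtt{call}\ T;\ c{-}{-}).$$

This runs $\alpha$ exactly $2^{\ell_j}$ times, so $\ell_{j+1}=2^{\ell_j}+1$. Without recursion, take two level-$j$ counters and use

$$\big(c{+}{+};\ (d{+}{+};\alpha)^*;\ d=\ell_j?;\ (d{-}{-})^*;\ d=0?\big)^*;\ c=\ell_j?;\ (c{-}{-})^*;\ c=0?$$

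This gives $\ell_{j+1}=\ell_j^2+1$. In both cases, the body $\alpha$ touches only level-$(j+1)$ variables. The program initializes levels $0,\dots,n$ in order, simulates the machine on level-$n$ counters, and tests (4).

*Correctness.* In a feasible execution, consider the first move that ends with an inexact reset. All resets before its end were exact. By induction on levels, every completed macro ran correctly, including the macro in this move and the one that computed $e_j$. One of the two loads therefore exceeds $\ell_j$, contradicting (4). So all resets are exact, and the machine halts.

Conversely, take disjoint cycles $f^{\ell_j}h$ through the $a_j$, and send every other application to a separate element $z$. A faithful halting simulation satisfies (4) in this structure.

*Size.* Expanding the macros gives a program of exponential size, which suffices for TOWER-hardness. After initialization, every assignment applies a unary symbol to a variable in place. So the program is directly an EUF$^G$ formula with one track per variable.

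For EXPSPACE-hardness we need polynomial size. Keep one copy of each $\mathrm{Rep}_j$ in the control-flow graph. Store its call site, which determines $\alpha$ and the return point, in a finite register.

A register is a variable $t$ initialized to one of several constants $d_q$. It is written by $t:=\mathit{set}_q(t)$ and checked by $t:=\mathit{is}_q(t)$. Add to (4) the literal $t\ne z$ and the equations

$$\mathit{set}_q(d_p)=d_q,\quad \mathit{is}_q(d_q)=d_q,\quad \mathit{is}_q(d_p)=z\ \ (p\ne q),\quad \mathit{set}_q(z)=\mathit{is}_q(z)=z.$$

A wrong check makes (4) fail. Correct checks are consistent with the structure above, extended by the elements $d_q$. ∎

### 4.3 Necessity of the Guard Bound

**Theorem 5 (Undecidability).** Existence of a feasible execution is undecidable for unary programs without calls under either of these restrictions:

1. every execution passes exactly one equality guard;
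2. every execution passes exactly one disequality guard.

*Proof.* Take a two-counter machine that empties its counters before halting. Terms in guards abbreviate assignments to auxiliary variables.

(1) A variable has *height* $v$ if it holds the term $f^v(a)$. An increment is $x:=f(x)$. The zero branch of a test is simulated by $x:=a$. A decrement is

$$y:=a;\ \mathtt{assume}(y\ne x);\ \big(y:=f(y);\ \mathtt{assume}(y\ne x)\big)^*;\ x:=y.$$

In a feasible execution $y$ never reaches the height of $x$, so a decrement strictly lowers the height.

We detect losses with a budget counter $b$, as is done for lossy counter machines [20]. The program guesses $\ell\ge1$, stores $u=f^{\ell-1}(a)$, and sets $b:=f(u)$. Each machine increment also decrements $b$, and each machine decrement also increments $b$. The sum of the three heights never grows. It stays equal to $\ell$ only if every decrement is by one and every zero branch is correct.

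On halting, the program assumes $f(b)=b$ and $f(u)\ne u$. These guards conflict if the height of $b$ is below $\ell$. So a feasible execution is a faithful halting run. Conversely, for large $\ell$, a halting run is feasible in $\{0,\dots,\ell\}$ with $a=0$ and $f(v)=\min(v+1,\ell)$.

(2) First assume $T\ne F$ and $\mathit{zero}(a)=T$, and initialize both counters to $a$. Simulate the operations as follows.

- Increment: $y:=f(x)$; assume $p(y)=x$; assume $\mathit{zero}(y)=F$; $x:=y$.
- Decrement: assume $\mathit{zero}(x)=F$; $x:=p(x)$.
- Zero test: assume $\mathit{zero}(x)=T$.

By induction along a feasible execution, a counter of value $v$ equals $f^v(a)$. Moreover, $p(f^t(a))=f^{t-1}(a)$ and $\mathit{zero}(f^t(a))=F$ hold for $1\le t\le v$. So the simulation is faithful. The natural numbers give a model for any halting run. ∎

## 5 Related Work

The closest work is EUF$^n$ [1], whose decidability is the last step of our algorithm. Its program encoding admits loop guards when no periodic equivalence arises. We allow periodic equivalences and arbitrary control flow, but only boundedly many guards. EUF$^G$ thus contains their quantifier-free logic, while the two program classes are incomparable.

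Mathur et al. [3] proved verification of uninterpreted programs undecidable in general. They proved it decidable for coherent programs, including recursive ones. Coherence permits any arity and any number of guards, but restricts recomputation of terms and late equality assumptions. Theorem 3 restricts neither of these, and Theorem 5 refines undecidability by guard type.

Müller-Olm et al. [4] decide positive Boolean combinations of Herbrand equalities in the presence of disequality guards. They show that equality guards are undecidable under the Herbrand interpretation. For recursive programs, Gulwani and Tiwari [5] check equalities over unary symbols. Schulze Frielinghaus et al. [6] allow repeated occurrences of one variable in an assignment, which we do not. Godoy and Tiwari [7] use Parikh images for programs with restricted loops and recursion. To our knowledge, no earlier result decides assertions with equational hypotheses, over all interpretations, for all guard-free monadic programs.

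Mathur et al. [8] study satisfiability of regular sets of formulas. Jin and Mathur [9] prove undecidability for ground formulas over two unary symbols generated by order-1 recursion schemes. Their schemes also generate the Boolean structure, whereas EUF$^G$ fixes it.

Several of our tools are classical. Folding is due to Stallings [10]. Flat sublanguages with the same Parikh image are studied in [11, 21], although Section 2.3 shows that Parikh equivalence alone does not preserve feasibility. The induction in Lemma 4 resembles Rackoff's separation of small and large counters [19]. The lower bounds adapt the constructions of [17, 18], with gauges in place of their counters.

## 6 Conclusion

EUF remains decidable when a fixed formula applies words of unary functions generated by any context-free grammar. The problem reduces to EUF$^n$ and is TOWER-complete. This decides guard-bounded reachability for monadic recursive programs, and neither kind of guard can be left unbounded. We have not settled the case of several non-constant arguments inside loops, nor the exact complexity without recursion.

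## Appendix A: Proof of Lemma 5

An instance consists of finitely many vertices, some named, and constraints saying that $v^n$ leads from $a$ to $b$. Here $v$ is a nonempty word, and $n$ is a variable or 1.

For a feasible choice of exponents, Lemma 1 gives a deterministic graph $\Gamma$ whose defect is linear in the instance size. Let $S$ contain the images of the given vertices and all vertices that contribute to the defect. There are linearly many *arcs*, meaning corridors and edges within $S$. The *skeleton* records $S$, the images of the given vertices, and the ends and first letter of each arc.

Take any skeleton that separates the names and has distinct first letters at each vertex. Given lengths $\ell_e\ge1$, replace each arc $e$ by a path of that length. Its first step carries the recorded letter, and each later step carries every letter. The resulting graph is deterministic. For the skeleton and lengths of $\Gamma$, it contains all the required walks. So the instance is feasible exactly when some such graph satisfies its constraints.

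Guess the skeleton and the residues of the $\ell_e$ modulo the product of all lengths $|v|$. When $v^\omega$ is read from $a$, the next arc depends only on the current vertex of $S$ and the position modulo $|v|$. The sequence of arcs is therefore determined by the guess, and is finite or ultimately periodic.

Hence the condition of being at $b$ after $n|v|$ letters is a finite disjunction of conditions

$$n|v|=L_1\qquad\text{or}\qquad n|v|\ge L_1\ \wedge\ L_2\mid(n|v|-L_1),$$

where $L_1,L_2$ are sums of arc lengths. Together with the residue conditions, these form an existential sentence of Presburger arithmetic with divisibility. That theory is decidable [14], in NEXPTIME [15]. The number and size of the sentences are elementary. ∎
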